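# How Long Must Keyphrases Be? Bidding Between the Keyword and Query Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under broad match, a bid on a phrase applies to every query that contains it. Profit can be maximized efficiently if every query may serve as a phrase, and is inapproximable if only single words may. We ask how long the phrases must be for an efficient algorithm to earn what the best single-word bid earns.

Fix $k\le\ell$, and suppose that profitable queries have at most $\ell$ words. We give an LP-based algorithm that bids on phrases of at most $k$ words and earns at least the gain of any single-word bid minus $\ell/k$ times its loss. Against bids on phrases of at most $j\le k$ words, the factor is $\binom{\ell}{j}/\binom{k}{j}$. Under the Unique Games Conjecture these factors are exactly optimal when unprofitable queries may be long.

When all queries have at most $\ell$ words we prove two more lower bounds. Under the same conjecture, for every $k<\ell$ it is NP-hard to make any profit, even if a profitable single-word bid exists. Under the Small-Set Expansion Hypothesis, the factor is $\Omega(t/\log t)$ for large $t=\ell/k$, so a constant factor requires phrases of length $\Omega(\ell)$. In contrast, if prices are equal and the auction adds signed bids instead of taking a maximum, length $O(\sqrt\ell)$ suffices for a constant factor.

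**Keywords:** Sponsored Search, Broad Match, Bid Optimization, Hardness of Approximation

## 1. Introduction

An advertiser in sponsored search cannot list every query that interests her. She lists a few *keyphrases*, and broad match extends her bids to the queries containing them. A kayak dealer who bids on *kayak* reaches buyers who type "sea kayak sale", but she also pays for "kayak accident video". Every bid has a *gain* from the profitable queries it wins and a *loss* from the unprofitable ones.

Even-Dar, Mansour, Mirrokni, Muthukrishnan and Nadav [6] formalized this problem for two bidding languages. In the *query language*, any query may be used as a keyphrase, and a minimum cut gives the optimal bid. In the *keyword language*, only designated short phrases may be used. There the optimal profit is NP-hard to approximate, already for single-word keyphrases and two-word queries.

So the richer language is the easier one. This suggests a way around the hardness: keep the best single-word bid as the target, but allow the algorithm somewhat longer phrases. Phrases as long as the queries certainly suffice. The question of this paper is whether shorter ones do. Could phrases of half the query length, or its square root, match the best single-word bid?

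We call an algorithm *$\kappa$-competitive* if it earns at least the gain of the target bid minus $\kappa$ times its loss. Thus $\kappa=1$ means matching the target. Let $k$ bound the length of the algorithm's phrases and $\ell$ the length of the profitable queries; both are fixed. Our results are the following.

1. **The exact tradeoff.** Against single-word bids we achieve $\kappa=\ell/k$. Against bids on phrases of at most $j\le k$ words we achieve $\kappa=\binom{\ell}{j}/\binom{k}{j}$ (Theorem 3.1). Under the Unique Games Conjecture (UGC), any smaller factor is NP-hard, for all $j\le k<\ell$ (Theorem 4.2). The hard instances contain long unprofitable queries.

2. **Short queries.** Suppose that all queries have at most $\ell$ words. Under UGC, phrases of $\ell-1$ words do not allow an efficient algorithm to secure any positive fraction of the best single-word profit, unless P=NP (Theorem 5.1). Under the Small-Set Expansion Hypothesis (SSEH), factor $c_1t/\ln t$ is NP-hard for all large $t=\ell/k$, where $c_1>0$ is an absolute constant (Theorem 5.2). Our algorithm is then optimal up to a logarithm of $\ell/k$, uniformly in $k$.

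3. **The aggregation rule matters.** These bounds concern the rule of [6], in which a query receives the largest matching bid. If prices are equal, and bids may be negative and are added, then $\kappa\le1+\ell/k^2$ is achievable for even $k$ (Theorem 6.1).

Earlier work on broad match that we know of, including [3, 6, 7], compares bids within one language or compares auction rules. The closest results are in learning theory. At equal prices, a single-word bid is a monotone disjunction, and a bid on $k$-word phrases is a monotone DNF of width $k$. Khot and Saket [16] showed that weakly learning a noisy disjunction by a DNF of any constant width is hard; Feldman et al. [8] proved the analogue for halfspaces. The statement in [16] puts no bound on the size of the examples. We determine how the hardness depends on that size and, under SSEH, show that it persists when the width is a small constant fraction of it.

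For $j=k$ our algorithm is the familiar threshold rounding for covering problems [12], and the problem is a relative of red-blue set cover [2, 4]. Theorem 6.1 is an application of the polynomial method of Linial and Nisan [17] and Kalai et al. [13], included for the contrast it provides. Other borrowed ideas are credited where they are used. A proof of UGC was announced in [19]. We keep UGC as an explicit hypothesis; if that proof stands, Theorems 4.2 and 5.1 are unconditional.

## 2. Model

**The Advertiser.** A *phrase* is a nonempty set of words. The input is a list $Q$ of phrases, called queries. As in [6], query $q$ has a price per click $c(q)>0$, a value per click $v(q)$, and an expected number of clicks $n(q)$. Winning it yields
$$w(q)=(v(q)-c(q))\,n(q).$$
Let $Q^+$ be the *profitable* queries, those with $w(q)>0$, and $Q^-$ the *unprofitable* ones, with $w(q)<0$. We discard all others.

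**Bidding languages.** A *$k$-bid* $b$ is a list of phrases $p$ of at most $k$ words, with amounts $b(p)\ge0$. All matches are broad. For a set of words $q$, let $b[q]=\max\{b(p):p\subseteq q\}$, or $0$ if no listed phrase matches. The bid wins query $q$ if $b[q]\ge c(q)$. The 1-bids form a keyword language. If all queries have at most $\ell$ words, the $\ell$-bids include the query language.

**Guarantees.** Let $\mathrm{gain}(b)$ and $\mathrm{loss}(b)$ be the sums of $|w(q)|$ over the queries won in $Q^+$ and in $Q^-$, respectively. For $\kappa\ge1$, put
$$u_\kappa(b)=\mathrm{gain}(b)-\kappa\,\mathrm{loss}(b).$$
The profit is $u(b)=u_1(b)$. An algorithm is *$\kappa$-competitive against $j$-bids* if its output $b$ satisfies $u(b)\ge u_\kappa(b^*)$ for every $j$-bid $b^*$. In particular, it earns half the profit of any $j$-bid whose gain is at least $2\kappa$ times its loss.

**Unit-price instances.** Our hard instances have $c(q)=1$ for all $q$. Any weights $w$ can be realized this way, by taking $n(q)=|w(q)|$ and $v(q)\in\{0,2\}$. We then say that $b$ *wins* an arbitrary set of words $q$ if $b[q]\ge1$. If a reduction creates the same query several times, its weights are added. This preserves $u$ and cannot increase the loss, so it cannot decrease $u_\kappa$.

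## 3. Bidding in the Phrase Language

Suppose that the target wins a profitable query through one of its $\ell$ words. We do not know which, but a random $k$-word subset of the query contains that word with probability $k/\ell$. We turn this observation into an LP constraint.

**Theorem 3.1.** *Fix $1\le j\le k\le\ell$ and let $\kappa=\binom{\ell}{j}/\binom{k}{j}$. For instances whose profitable queries have at most $\ell$ words, there is a deterministic polynomial-time algorithm that outputs a $k$-bid and is $\kappa$-competitive against $j$-bids.*

*Proof.* For $q\in Q^+$, let $P(q)$ be the family of subsets of $q$ of size $\min(k,|q|)$. Consider the following program, with all variables in $[0,1]$:
$$
\begin{aligned}
\max\ \ &\sum_{q\in Q^+}w(q)x_q+\kappa\sum_{r\in Q^-}w(r)x_r\\
&x_q\le\frac{\kappa}{|P(q)|}\sum_{p\in P(q)}y_{p,q}&&\text{for }q\in Q^+,\\
&x_r\ge y_{p,q}&&\text{for }q\in Q^+,\ p\in P(q),\ r\in Q^-\text{ with }p\subseteq r,\ c(r)\le c(q).
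\end{aligned}
$$
Given a $j$-bid $b^*$, let $x$ indicate the queries it wins, and let $y_{p,q}$ indicate that $b^*[p]\ge c(q)$. The second family of constraints clearly holds. Suppose that $b^*$ wins $q\in Q^+$ through a phrase of $i\le j$ words. The fraction of $P(q)$ containing this phrase is $1$ if $|q|\le k$, and otherwise is
$$\binom{k}{i}\Big/\binom{|q|}{i}=\prod_{s=0}^{i-1}\frac{k-s}{|q|-s}\ge\frac1\kappa .$$
So the first family holds too, and the optimum is at least $u_\kappa(b^*)$.

Take an optimal solution, draw $\theta$ uniformly from $(0,1/\kappa]$, and set
$$b(p)=\max\{c(q):y_{p,q}\ge\theta\},$$
with $b(p)=0$ if there is no such $q$. A query $q\in Q^+$ is won with probability at least $\min(1,\kappa\max_p y_{p,q})\ge x_q$. A query $r\in Q^-$ is won only if $x_r\ge\theta$, which has probability at most $\kappa x_r$. The expected profit is therefore at least the LP optimum. Only polynomially many bids arise as $\theta$ varies, and we return the best. ∎

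## 4. A Matching Hardness Result

A *unique game* is a bipartite graph with a permutation $\pi_e$ of $[R]$ on each edge $e=(y,z)$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(z))=\lambda(y)$. UGC [14] asserts that for every $\eta>0$ there is an $R$ for which it is NP-hard to tell whether some labeling satisfies a $1-\eta$ fraction of the edges, or every labeling satisfies at most an $\eta$ fraction.

Random left and right vertices are distributed as the ends of a uniformly random edge. Making $\lceil1/\eta\rceil$ copies of each right vertex preserves the optimum. We may thus assume that two independent edges at a left vertex have the same right end with probability at most $\eta$.

Let $\mu_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$. The next lemma follows the use of Friedgut's theorem by Dinur and Safra [5] and Khot and Regev [15].

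**Lemma 4.1.** *For $0<\alpha<\beta<1$ and $\tau,\epsilon\in(0,1)$ there is an integer $d$ with the following property. For every $R$ and every increasing family $\mathcal F\subseteq2^{[R]}$ with $\mu_\alpha(\mathcal F)\ge\tau$, some set $J$ of size at most $d$ satisfies*
$$\Pr_{B\sim\mu_\beta}[B\in\mathcal F\mid J\subseteq B]\ge1-\epsilon.$$

*Proof.* By Russo's formula [22], the derivative of $\mu_p(\mathcal F)$ is the total influence of $\mathcal F$ under $\mu_p$. So at some $p\in[\alpha,\beta]$ the total influence is at most $1/(\beta-\alpha)$. Friedgut's theorem [10] then gives a family $\mathcal G$, determined by a set $J$ of at most $d=d(\alpha,\beta,\tau,\epsilon)$ coordinates, with $\mu_p(\mathcal F\triangle\mathcal G)\le\epsilon\tau/2$.

Since $\mu_p(\mathcal G)\ge\tau/2$, we have $\mu_p(\mathcal F\mid\mathcal G)\ge1-\epsilon$. Hence $\mathcal F$ has probability at least $1-\epsilon$ given some value of $B\cap J$. Changing that value to $J$ and raising $p$ to $\beta$ can only increase this probability. ∎

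**Theorem 4.2.** *Assume UGC. Fix $1\le j\le k<\ell$ and $1\le\kappa<\binom{\ell}{j}/\binom{k}{j}$. For unit-price instances whose profitable queries have $\ell$ words, it is NP-hard to distinguish:*

- *Yes: some $j$-bid has $u_\kappa>0$;*
- *No: every $k$-bid has $u\le0$.*

*Hence the factor in Theorem 3.1 is optimal unless P=NP.*

*Proof.* Let $\alpha=\binom{k}{j}/\binom{\ell}{j}$. Choose rationals $\beta>\alpha$ and $\epsilon>0$ with $\kappa(\beta+6\epsilon)<1$. Put $\tau=\epsilon/\binom{\ell}{k}$, and take $d$ from Lemma 4.1. Choose an integer $M$, and then $\eta$, so that
$$4\tau^{-2}\beta^{-2d}\,(1/M+d^2\eta)\le\epsilon,\qquad (M+M^2)\eta\le\epsilon.\tag{4.1}$$

**Construction.** The words are the triples $(z,x,i)$, where $z$ is a right vertex, $x=(x_1,\dots,x_R)$ is a sequence of $j$-subsets of $[\ell]$, and $i\in[\ell]$. For a $k$-set $K\subseteq[\ell]$ and a set $B\subseteq[R]$, define
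$$I_K(x)=\{a\in[R]:x_a\subseteq K\},\qquad q(z,K,B)=\{(z,x,i):I_K(x)\subseteq B,\ i\in K\}.$$
For uniform $x$, the set $I_K(x)$ has distribution $\mu_\alpha$. We create three kinds of queries.

- The *block* of $(z,x)$ is $\{(z,x,i):i\in[\ell]\}$. Its weight is the probability of $(z,x)$ for random $z$ and uniform $x$.
- A *test query* is drawn as follows. Pick a random left vertex $y$ and $B\sim\mu_\beta$. Independently for $s=1,\dots,M$, pick an edge $e_s=(y,z_s)$ at $y$ and a uniform $k$-set $K_s$. The query is $\bigcup_s q(z_s,K_s,\pi_{e_s}^{-1}(B))$, and its weight is minus its probability.
- One query contains all the words and has weight $-5\epsilon$.

The shared set $B$ plays the role of the hidden subcube in the test of Bansal and Khot [1]. The reduction runs in polynomial time because $R$, $M$ and $\ell$ are constants.

**Yes case.** Given a good labeling $\lambda$, bid $1$ on the phrase $\{(z,x,i):i\in x_{\lambda(z)}\}$ for every $(z,x)$. This $j$-bid wins every block, for a total of $1$.

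Consider a test query in which the $z_s$ are distinct and all the $e_s$ are satisfied. If it contains the phrase of $(z_s,x)$, then $\lambda(z_s)\in I_{K_s}(x)\subseteq\pi_{e_s}^{-1}(B)$, and so $\lambda(y)\in B$. Thus a test query is won with probability at most $\beta+(M+M^2)\eta\le\beta+\epsilon$. It follows that $u_\kappa\ge1-\kappa(\beta+6\epsilon)>0$.

**No case.** Fix a $k$-bid. Call $z$ *heavy* if at least an $\epsilon$ fraction of its blocks are won. Let $h_y$ be the fraction of edges at $y$ that lead to heavy vertices. The weight of the blocks won is at most
$$\epsilon+\mathbb E\,h_y\le2\epsilon+\Pr[h_y\ge\epsilon].\tag{4.2}$$

A block is won through at most $k$ of its words. So for heavy $z$ there is a $k$-set $K_z$ such that $\{(z,x,i):i\in K_z\}$ is won for at least a $\tau$ fraction of the $x$. The increasing family
$$\mathcal F_z=\{B:q(z,K_z,B)\text{ is won}\}$$
contains $I_{K_z}(x)$ for each such $x$, so $\mu_\alpha(\mathcal F_z)\ge\tau$. Let $J_z$ be the set given by Lemma 4.1, and put $J_z=\emptyset$ if $z$ is not heavy.

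Let $\zeta_y$ be the probability that $\pi_e(J_z)$ meets $\pi_{e'}(J_{z'})$ for independent edges $e=(y,z)$ and $e'=(y,z')$. Label each $z$ by a random element of $J_z$. Label each $y$ by a random element of $\pi_{e'}(J_{z'})$ for a random edge $e'$ at $y$. (When the set is empty, use any label.) In expectation this satisfies at least an $\mathbb E\zeta_y/d^2$ fraction of the edges. Hence $\mathbb E\zeta_y\le d^2\eta$.

Now fix $y$ with $h_y\ge\epsilon$ and draw the rest of a test query. Call $s$ *good* if $z_s$ is heavy and $K_s=K_{z_s}$. This has probability $m_y=h_y/\binom{\ell}{k}\ge\tau$. For good $s$, put
$$X_s=\beta^{-|J_{z_s}|}\,\mathbf 1[\pi_{e_s}(J_{z_s})\subseteq B],\qquad X'_s=X_s\cdot\mathbf 1[\pi_{e_s}^{-1}(B)\notin\mathcal F_{z_s}].$$
For other $s$, put $X_s=X'_s=0$. Let $X$ and $X'$ be the averages over $s$. Then $\mathbb EX=m_y$ and $\mathbb EX'\le\epsilon m_y$, and the test query is won whenever $X>X'$.

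Given the edges and the $k$-sets, $X_s$ has mean $\mathbf 1[s\text{ is good}]$. Moreover, $X_s$ and $X_{s'}$ are then independent if $\pi_{e_s}(J_{z_s})$ and $\pi_{e_{s'}}(J_{z_{s'}})$ are disjoint. Since $X_s\le\beta^{-d}$, we obtain $\operatorname{Var}X\le\beta^{-2d}(1/M+\zeta_y)$. By the inequalities of Markov and Chebyshev, the test query is lost with probability at most
$$\Pr[X'\ge m_y/2]+\Pr[X\le m_y/2]\le2\epsilon+4\tau^{-2}\beta^{-2d}(1/M+\zeta_y).$$
Averaging over $y$ and using (4.1), a test query is won with probability at least $\Pr[h_y\ge\epsilon]-3\epsilon$.

By (4.2), blocks and test queries together contribute at most $5\epsilon$ to the profit. A bid that wins anything also wins the query containing all words. Therefore $u\le0$. ∎

## 5. Short Queries

The test queries above are long. In this section every query, profitable or not, has at most $\ell$ words. With $k=\ell$, Theorem 3.1 then gives an optimal bid. Removing one word from the phrases makes the problem hard.

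**Theorem 5.1.** *Assume UGC and fix $k<\ell$. For unit-price instances in which all queries have at most $\ell$ words, it is NP-hard to distinguish whether some 1-bid has positive profit or no $k$-bid does.*

*Proof.* Start from Theorem 4.2 with $j=\kappa=1$. We replace each unprofitable query $r$, of weight $-W$, by a gadget. Let $p_1,\dots,p_N$ be the subsets of $r$ of size $\min(k,|r|)$, and let $\omega_r$ be a new word. Create each query $p_i\cup\{\omega_r\}$ with weight $-W$, and the query $\{\omega_r\}$ with weight $(N-1)W$. These queries have at most $k+1\le\ell$ words.

A $k$-bid that wins $\{\omega_r\}$ wins the whole gadget, for a total of $-W$. Any other $k$-bid gets at most $0$ from the gadget, and at most $-W$ if it wins $r$. So no $k$-bid earns more than it would in the old instance. Conversely, a 1-bid for the old instance keeps its profit if we also bid on $\omega_r$ exactly when $r$ is won. ∎

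This gadget inflates the loss, so it gives no useful bound on $\kappa$. For that we need a different construction.

SSEH [20] asserts that for every $\eta>0$ there is a $\delta>0$ such that the following cases are NP-hard to distinguish for a regular graph on a vertex set $V$:

- Yes: some set of $\delta|V|$ vertices is left by at most an $\eta$ fraction of the random-walk steps starting in it.
- No: every such set is left by at least a $1-\eta$ fraction of them.

We may assume $\delta|V|\ge2$. We may also assume $\delta\le2\eta$, since otherwise a random set shows that no such graph is a No instance.

**Theorem 5.2.** *Assume SSEH. There are absolute constants $c_1,t_0>0$ such that the following holds for all fixed $k,\ell$ with $t=\ell/k\ge t_0$ and every $\epsilon>0$. Let $\kappa=c_1t/\ln t$. For unit-price instances in which all queries have at most $\ell$ words, it is NP-hard to distinguish:*

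- *Yes: some 1-bid has $u_\kappa\ge1/4$;*
- *No: every $k$-bid has $u\le\epsilon$.*

A profitable query will consist of independent words. An unprofitable query will consist of $O(k)$ independent *groups* of correlated words. The good 1-bid rarely meets a group. In the No case, however, a group behaves like many independent words, and a phrase can be assembled from one word per group. We prove two lemmas that make this precise.

### 5.1 Groups of Words

The construction below builds on the use of vertex tuples, noise and random permutations in [20, 21]; see [11] for related hardness results on hypergraphs. We analyze it with relative entropy.

**Lemma 5.3.** *Assume SSEH. Fix an integer $m\ge4$ and $\sigma,\gamma\in(0,1]$, and let $h=\lceil16\ln m\rceil$. Given explicitly a distribution $\rho$ on a finite vocabulary and the distribution of a random set $X$ of at most $m$ words, it is NP-hard to distinguish:*

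- *Yes: some set $T$ of words has $\rho(T)\ge\sigma/2$ and $\Pr[X\cap T\ne\emptyset]\le3h\sigma$;*
- *No: every set $T$ of words satisfies*
$$\Pr[X\cap T\ne\emptyset]\ge\tfrac1{300}\min(1,m\rho(T))-\gamma.\tag{5.1}$$

*Proof.* Choose $z\ge1$ with $m^2(z+1)e^{-z}/\gamma\le1/2$, and put $M=\lceil zm/\sigma\rceil$. Choose $\eta$ with $36e^{2z}M^2\eta\le1/2$ and $2m\eta\le\sigma$. Take $\delta$ and a graph from SSEH, and let $H$ be its random-walk operator. Norms and inner products use the uniform measure on $V$. Put $R=\lceil\sigma/\delta\rceil$ and $R'=\lceil R/m\rceil$. Note that $m\delta\le\sigma$ and $R\delta\le2\sigma$.

**Construction.** A word is a multiset of $R+R'$ vertices, and $\rho$ is the law of $R+R'$ independent uniform vertices. A *center* $U$ is an array of independent uniform vertices with $R$ rows and $h$ columns.

Given $U$, we generate a word as follows. In each row $r$, pick a uniform entry and take a random-walk step from it, reaching $A_r$. Append $R'$ independent uniform vertices to obtain a sequence $A$, and forget the order. Unconditionally, $A$ is uniform, so the word has law $\rho$. The group $X$ consists of $m$ words generated independently from one random center.

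**Yes case.** Let $S$ be the non-expanding set, and let $T$ consist of the words containing a vertex of $S$. Then $\rho(T)\ge1-e^{-\sigma}\ge\sigma/2$. For $X$ to meet $T$, an entry of $U$ must lie in $S$, or a step must enter $S$ from outside, or an appended vertex must lie in $S$. The probability of this is at most
$$hR\delta+mR\eta\delta+mR'\delta\le2\sigma(h+2)+\sigma\le3h\sigma.$$

**No case.** We first note that
$$\langle f,Hf'\rangle\le9M^2\eta\delta\quad\text{for all }f,f':V\to[0,1]\text{ of mean at most }M\delta.\tag{5.2}$$
By bilinearity it suffices to check indicators. Split each of the two sets into at most $3M$ pieces of size at most $\lfloor\delta|V|/2\rfloor$. Any two pieces lie in a common set $S$ of size $\delta|V|$, and $\langle\mathbf 1_S,H\mathbf 1_S\rangle\le\eta\delta$. Summing gives (5.2).

Fix $T$ and let $\mu=\rho(T)$. We may assume $\mu\ge\gamma/m$, since otherwise (5.1) is trivial. View $T$ as a symmetric set of sequences, and let $\nu$ be the law of $(U,A)$ conditioned on $A\in T$. Let $D$ be the relative entropy of $U$ under $\nu$ with respect to the uniform distribution. We claim that
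$$D\le\frac8h\ln\frac1\mu+1.\tag{5.3}$$

Write $g_r=\Pr[A\in T\mid A_1,\dots,A_{r-1}]$ and $Z_r=\ln(1/g_r)$. Under $\nu$, let $\phi_r$ be the density of $A_r$ given $A_1,\dots,A_{r-1}$, and let $d_r$ be the relative entropy of this density. For $r\le R$ we have
$$\sum_{s\le R}\mathbb E_\nu d_s\le\ln\frac1\mu,\qquad \phi_r\le e^{Z_r},\qquad d_r\le\frac{Z_r}{R'},\qquad \Pr\nolimits_\nu[Z_r>a]\le\frac{e^{-a}}\mu.\tag{5.4}$$
The first bound is the chain rule, and the second follows from $\phi_r=g_{r+1}/g_r$. For the third, the coordinates from $r$ onward have joint conditional relative entropy $Z_r$. There are at least $R'$ of them, and by symmetry each has marginal density $\phi_r$. Relative entropy with respect to a product measure is superadditive, so $R'd_r\le Z_r$. Finally, $\Pr_\nu[Z_r>a]=\mathbb E[g_r\mathbf 1[g_r<e^{-a}]]/\mu$, which gives the fourth.

Given $A$, the rows of $U$ are independent. Row $r$ holds a random neighbor of $A_r$ in a uniform position, and uniform vertices elsewhere. So under $\nu$, given $A_1,\dots,A_{r-1}$ and the earlier rows, row $r$ has density
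$$(a_1,\dots,a_h)\mapsto\frac1h\sum_{i=1}^h(H\phi_r)(a_i).$$
Let $e_r$ be its relative entropy. The chain rule and convexity give $D\le\sum_{r\le R}\mathbb E_\nu e_r$. Data processing gives $e_r\le d_r$. Since relative entropy is at most $\chi^2$-divergence, we also have $e_r\le\frac1h\|H\phi_r-1\|^2$.

Suppose that $Z_r\le z$, and write $\phi_r=\min(\phi_r,2)+\xi$. The function $F(s)=s\ln s-s+1$ satisfies
$$(\min(s,2)-1)^2\le4F(s),\qquad \max(s-2,0)\le F(s),$$
and $d_r$ is the mean of $F(\phi_r)$. Therefore $\|\min(\phi_r,2)-1\|^2\le4d_r$. Also $0\le\xi\le e^z$, and the mean of $\xi$ is at most $d_r\le z/R'\le M\delta$. Applying (5.2) to $f=e^{-z}\xi$ and $f'=Hf$ gives $\|H\xi\|^2\le9e^{2z}M^2\eta\delta$. As $H$ is a contraction,
$$e_r\le\frac8h\,d_r+18e^{2z}M^2\eta\delta.$$

When $Z_r>z$ we use $e_r\le Z_r/R'$ instead. By (5.4), $\mathbb E_\nu[Z_r\mathbf 1[Z_r>z]]\le(z+1)e^{-z}/\mu$. Summing over the rows, with $R\delta\le2$ and $R/R'\le m$, we get
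$$D\le\frac8h\ln\frac1\mu+36e^{2z}M^2\eta+\frac{m(z+1)e^{-z}}{\mu}.$$
Each of the last two terms is at most $1/2$, which proves (5.3).

To finish, let $g(U)=\Pr[A\in T\mid U]$. Under $\nu$ the center has density $g/\mu$, so $D=\mathbb E_\nu\ln(g/\mu)$. The negative part of $\ln(g/\mu)$ has $\nu$-mean at most $1/e$. By Markov's inequality, with $\nu$-probability at least $1/2$ we have $\ln(g/\mu)\le2D+2$. In that event,
$$mg\le e^4m\mu^{1-16/h}\le e^5\max(1,m\mu).$$
The last step uses $16/h<1$ and $m^{16/h}\le e$, considering $\mu\le1/m$ and $\mu>1/m$ separately. Hence
$$\Pr[X\cap T\ne\emptyset]=\mathbb E[1-(1-g)^m]\ge\mathbb E\frac{mg}{1+mg}=m\mu\,\mathbb E_\nu\frac1{1+mg}\ge\frac{\min(1,m\mu)}{2(1+e^5)}.$$
Since $2(1+e^5)<300$, this proves (5.1). ∎

### 5.2 From Words to Phrases

Inequality (5.1) concerns single words. The next lemma extends it to phrases with a multiplicative loss that does not depend on $k$. Its second step is McDiarmid's coupling [18], in the form used for rainbow structures by Ferber and Krivelevich [9].

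**Lemma 5.4.** *Let $m\ge4$, and suppose that $X$ satisfies (5.1) for all $T$. Let $q^+$ be the set of values of $km$ independent draws from $\rho$. Let $q^-$ be the union of $N=1800k$ independent copies of $X$. At unit prices, every $k$-bid satisfies*
$$\Pr[q^-\text{ is won}]\ge\tfrac16\Pr[q^+\text{ is won}]-N\gamma.$$

*Proof.* A *transversal* of sets $X_1,X_2,\dots$ is a phrase $p$ with $b(p)\ge1$, together with an assignment of distinct indices to its words such that each word lies in the set with its index. If the $N$ copies of $X$ have a transversal, then $q^-$ is won.

A *Poisson sample of rate $s$* is the set of values of a Poisson$(s)$ number of independent draws from $\rho$. It contains each word $\omega$ independently, with probability $1-e^{-s\rho(\omega)}$.

*Step 1: one group at a time.* Fix all the sets except $X_i$. Either a transversal exists regardless of $X_i$, or one exists exactly when $X_i$ meets a certain set $T$. Replace $X_i$ by a set that is, with probability $1/300$, a Poisson sample of rate $m$, and is otherwise empty. The new set meets $T$ with probability at most $\frac1{300}\min(1,m\rho(T))$. By (5.1), the replacement raises the probability of a transversal by at most $\gamma$.

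After all $N$ replacements, the number of Poisson samples is binomial with mean $6k$. By Chebyshev's inequality it is at least $3k$ with probability at least $1/3$. Thus
$$\Pr[q^-\text{ is won}]\ge\psi/3-N\gamma,$$
where $\psi$ is the probability that $3k$ independent Poisson samples of rate $m$ have a transversal.

*Step 2: one word at a time.* For these $3k$ samples, let $I_\omega$ be the set of indices of the samples containing $\omega$. The sets $I_\omega$ are independent. Fix all of them except one. Either the existence of a transversal does not depend on $I_\omega$, or it is equivalent to $I_\omega$ meeting a certain nonempty set of indices. That set has at least $2k$ elements, because the other words of a phrase occupy at most $k-1$ indices. So $I_\omega$ meets it with probability at least $1-e^{-2km\rho(\omega)}$.

Replace $I_\omega$ by a set that contains all indices with this last probability, and is otherwise empty. This does not increase the probability of a transversal. After doing so for every word, all $3k$ sets equal a single Poisson sample of rate $2km$. So $\psi$ is at least the probability that such a sample is won.

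By Chebyshev's inequality, this sample has at least $km$ draws with probability at least $1-2/(km)\ge1/2$. Hence $\psi\ge\frac12\Pr[q^+\text{ is won}]$. ∎

*Proof of Theorem 5.2.* We may assume $\epsilon\le1$. Let $N=1800k$ and $m=\lfloor t/1800\rfloor$, with $t_0$ large enough that $m\ge4$. Apply Lemma 5.3 with $\sigma=1/(km)$ and $\gamma=\epsilon/(6N)$, and define $q^+$ and $q^-$ as in Lemma 5.4. Both have at most $Nm\le\ell$ words. Give each set $q$ of words the weight
$$w(q)=\Pr[q^+=q]-6\Pr[q^-=q].$$
The instance can be written down in polynomial time.

In the No case, Lemma 5.4 gives $u\le6N\gamma=\epsilon$ for every $k$-bid.

In the Yes case, bid $1$ on each word of $T$. Then $q^+$ is won with probability at least $1-e^{-1/2}>1/3$, and $q^-$ is won with probability at most $3hN\sigma=5400h/m$. So for $\kappa\ge1$,
$$u_\kappa\ge\frac13-\frac{32400\,\kappa h}{m}.$$
Since $h/m=O(\ln t/t)$, this is at least $1/4$ for a small enough absolute constant $c_1$. Finally, enlarge $t_0$ so that $\kappa\ge1$. ∎

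## 6. Additive Aggregation

In this section only, a *signed $k$-bid* assigns arbitrary real amounts to phrases of at most $k$ words. A query receives the sum of the amounts on the phrases it contains, and is won if this sum reaches its price. The target is still an ordinary 1-bid.

**Theorem 6.1.** *Fix $\ell\ge2$ and an even $k\ge2$. For unit-price instances whose profitable queries have at most $\ell$ words, a polynomial-time algorithm outputs a signed $k$-bid that is $\kappa$-competitive against 1-bids, where*
$$\kappa=\coth^2(k/\sqrt\ell)\le1+\ell/k^2.$$

*Proof.* Let $T_k$ be the Chebyshev polynomial of degree $k$, and define
$$\Lambda=T_k\Big(\frac{\ell+1}{\ell-1}\Big),\qquad P(s)=\frac{\Lambda-T_k\big(\frac{\ell+1-2s}{\ell-1}\big)}{\Lambda-1}.$$
We have $\Lambda=\cosh\big(k\ln\frac{\sqrt\ell+1}{\sqrt\ell-1}\big)\ge\cosh(2k/\sqrt\ell)$. Also $P(0)=0$, and $P\ge1$ on $[1,\ell]$. Because $k$ is even, $T_k\ge-1$ everywhere, so $P\le(\Lambda+1)/(\Lambda-1)\le\kappa$ everywhere.

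Introduce a real variable $a_p$ for each phrase of at most $k$ words, and write $a[q]=\sum_{p\subseteq q}a_p$. Maximize $\sum_qw(q)x_q$ subject to
$$x_q\le\min(1,a[q])\quad(q\in Q^+),\qquad x_r\ge\max(0,a[r])\quad(r\in Q^-).$$
Let $S$ be the set of words on which a 1-bid $b^*$ bids at least $1$. Expanding $P(s)$ in the basis $\binom s1,\dots,\binom sk$ gives amounts with $a[q]=P(|q\cap S|)$ for all $q$. So the LP optimum is at least $u_\kappa(b^*)$.

Take an optimal solution, draw $\theta$ uniformly from $(0,1]$, and bid $a_p/\theta$ on each $p$. Each $q\in Q^+$ is won with probability at least $x_q$, and each $r\in Q^-$ with probability at most $x_r$. The best of the polynomially many outcomes earns at least the LP optimum. ∎

At equal prices, phrases of length about $\sqrt\ell$ therefore give factor $2$ under addition. Under the maximum rule and UGC, Theorem 4.2 shows that the same guarantee on the same class of instances needs length at least $\ell/2$, unless P=NP.

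## 7. Concluding Remarks

Under the maximum rule, longer keyphrases help an efficient bidder only in proportion to their length. Assuming UGC, the optimal factor against single-word bids is exactly $\ell/k$ when only the profitable queries are required to be short.

Three questions remain. First, when all queries are short, our bounds of $\Omega(t/\log t)$ and $t$ differ by a logarithm, and the lower bound needs SSEH. Second, our model has no negative keyphrases, and our hard instances are not designed to survive them. It would be interesting to know whether they bring the required length down toward $\sqrt\ell$. Third, we do not know whether Theorem 6.1 extends to unequal prices.

## References

1. N. Bansal and S. Khot. Optimal long code test with one free bit. FOCS 2009.
2. R. Carr, S. Doddi, G. Konjevod and M. Marathe. On the red-blue set cover problem. SODA 2000.
3. W. Chen, D. He, T.-Y. Liu, T. Qin, Y. Tao and L. Wang. Generalized second price auction with probabilistic broad match. arXiv:1404.3828.
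4. E. Chlamtáč, Y. Makarychev and A. Vakilian. Approximating red-blue set cover and minimum monotone satisfying assignment. arXiv:2302.00213.
5. I. Dinur and S. Safra. On the hardness of approximating minimum vertex cover. *Annals of Mathematics*, 2005.
6. E. Even-Dar, Y. Mansour, V. Mirrokni, S. Muthukrishnan and U. Nadav. Bid optimization for broad match ad auctions. WWW 2009. arXiv:0901.3754.
7. J. Feldman, S. Muthukrishnan, M. Pál and C. Stein. Budget optimization in search-based advertising auctions. EC 2007.
8. V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. FOCS 2009.
9. A. Ferber and M. Krivelevich. Rainbow Hamilton cycles in random graphs and hypergraphs. In *Recent Trends in Combinatorics*, 2016.
10. E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
11. S. Ghoshal and E. Lee. A characterization of approximability for biased CSPs. STOC 2022.
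12. S. Iwata and K. Nagano. Submodular function minimization under covering constraints. FOCS 2009.
13. A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.
14. S. Khot. On the power of unique 2-prover 1-round games. STOC 2002.
15. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\epsilon$. *JCSS*, 2008.
16. S. Khot and R. Saket. Hardness of minimizing and learning DNF expressions. FOCS 2008.
17. N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 1990.
18. C. McDiarmid. Clutter percolation and random graphs. *Mathematical Programming Studies*, 1980.
19. OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
20. P. Raghavendra and D. Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.
21. P. Raghavendra, D. Steurer and M. Tulsiani. Reductions between expansion problems. CCC 2012. arXiv:1011.2586.
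22. L. Russo. An approximate zero-one law. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1982.
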